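# Trained Subspaces for Noise-Free Generic Tensor Completion: A Sharp Sample Complexity Formula at Large Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subspaces trained on auxiliary data can lower the number of entries needed to complete a tensor. Known guarantees measure this gain only up to constant or logarithmic factors. In this paper, we determine it to first order for the model of Long et al., where one low rank component lies in the trained subspaces and a second one is unrestricted. From the subspaces, the sampling distribution and the sample size, we define a box of positions by a submodular minimization. For a generic tensor observed without noise, this box is what can be recovered. With slightly more samples, every tensor of the model that fits the data is correct on almost all of the box. With slightly fewer, no estimator is correct on more than a negligible mass outside it. The error terms are explicit. They vanish when the ranks grow but stay small against the square root of the sample size, and the sampling distribution is at most a constant times a product distribution under which small or low rank sets of subspace rows have vanishing mass. The subspaces need not be generic or incoherent. At bounded rank, a companion formula describes the entries that are determined up to finitely many values. The results are information-theoretic.**

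***Index Terms*—tensor completion, subspace information, sample complexity, learning curve, algebraic matroid, submodular minimization**

## I. Introduction

TENSOR completion is the task of filling in a multiway array of low rank from a small part of its entries. In recommendation and image recovery, the array often comes with auxiliary data on each mode. A subspace trained on such data restricts the factors of the array, and so should lower the sample complexity.

Several bounds confirm this. An $I\times I$ matrix of rank $R$ whose factors lie in known subspaces of dimension $K$ can be recovered from $O(RK\log K\log I)$ uniform entries under incoherence [2]. Under arbitrary sampling, an adjusted trace norm reaches small risk with $\tilde O(RK)$ entries [4]. For a third-order tensor with an accurate subspace on one mode, $\tilde O(IR^8)$ entries suffice at bounded coherence and condition number [8].

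Long et al. [1] treat tensors of any order $D$ of the form $\mathcal G\times_1\mathbf A_1\cdots\times_D\mathbf A_D+\mathcal Y$. Here $\mathbf A_d\in\mathbb R^{I\times K}$ are trained, and $\mathcal G,\mathcal Y$ have Tucker ranks $R_{\mathcal G},R_{\mathcal Y}$. Their main result [1, Lemma 2] bounds the Rademacher complexity for $n$ samples by a multiple of

$$C_{\mathcal G}G\sqrt{\frac{DR_{\mathcal G}\log K}{n}}+C_{\mathcal Y}Y\sqrt{\frac{DR_{\mathcal Y}\log I}{n}},\tag{1}$$

where $G$ and $Y$ bound the Frobenius norms of $\mathcal G$ and $\mathcal Y$. For constant $G$ and $Y$, this gives the sample complexity $O(\max(R_{\mathcal G}\log K,R_{\mathcal Y}\log I))$. When both components have entries of order one, however, $Y^2$ is of order $I^D$ and $C_{\mathcal G}^2G^2$ is at least of order $K^D$. The bound is then small only if $n$ exceeds the number of entries of $\mathcal Y$ and of $\mathcal G$. It also sees the subspaces only through their dimension and largest row norm.

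This leaves three questions.

- Which property of a trained subspace, beyond its dimension, sets the sample complexity?
- Which entries can be recovered when the sample is too small to recover them all?
- What is the risk at a given sample size, including the leading constant?

We answer them for generic tensors observed without noise, under the conditions in the abstract. Each box of positions is charged for the parameters on which its entries depend, and for the expected number of samples outside it. The cheapest box is the recoverable region, and the mass outside it is the risk.

### A. Contributions

1) For all ranks, we compare the number of independent equations in a random sample with an explicit minimum over boxes (Theorem 1). The difference is negligible under the sampling conditions above when the squared rank is small against the sample size.
2) If the ranks also grow, we obtain matching upper and lower bounds on the whole learning curve and identify the recoverable entries (Theorem 2). This replaces the one-sided estimate (1), in the noise-free case, by a formula for the given subspaces and sampling distribution.
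3) We derive explicit thresholds. For example, with fully shared subspaces and $1\ll R_{\mathcal G}\ll K$, leverage score sampling takes the risk from $1-o(1)$ to $o(1)$ at $(1+o(1))(R_{\mathcal G}^D+DR_{\mathcal G}K)$ samples, for *every* choice of the subspaces.

### B. Paper organization

Section II fixes notation and reviews earlier work. Section III states the formula and the main theorems. Section IV evaluates them on particular subspaces and discusses their limits, and Section V concludes. The proofs are in the appendices.

## II. Notations and preliminaries

### A. Notations

The order $D\ge2$ is fixed, and $C_D$ denotes a constant that depends only on $D$. Table I lists the main symbols.

TABLE I. MAIN SYMBOLS.

| Symbol | Description |
|---|---|
| $\mathbb I=[I_1]\times\cdots\times[I_D]$ | set of positions $e=(i_1,\dots,i_D)$ |
| $\mathbb J=J_1\times\cdots\times J_D$ | a box, with $J_d\subseteq[I_d]$ |
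| $\mathbf A[J]$ | rows of $\mathbf A$ indexed by $J$ |
| $[\![\mathcal B;\mathbf U_1,\dots,\mathbf U_D]\!]$ | $\mathcal B\times_1\mathbf U_1\cdots\times_D\mathbf U_D$ |
| $\pi$ | sampling distribution on $\mathbb I$ |
| $\mathbb O_n=\{e_1,\dots,e_n\}$ | $n$ independent draws from $\pi$ |

A matrix with $K$ columns has *full spark* if any $K$ of its rows are independent.

### B. Preliminaries on independence and counting

**Definition 1: (Generic point)** Let $\mathbb K\subset\mathbb R$ be a countable field. A vector $\theta$ is generic over $\mathbb K$ if its entries are algebraically independent over $\mathbb K$. Lebesgue almost every vector is generic.

We use four known facts.

**Fact 1: (Jacobian criterion [9], [28])** For polynomials over $\mathbb K$ and a generic $\theta$, the transcendence degree over $\mathbb K$ of their values at $\theta$ equals the rank of their gradients at $\theta$.

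**Fact 2: (Rado's theorem, defect form [21])** For subspaces $W_1,\dots,W_n$ of a real vector space, the largest dimension spanned by vectors $w_j\in W_j$ is $\min_{X\subseteq[n]}\{n-|X|+\dim\sum_{j\in X}W_j\}$.

**Fact 3: (Zero patterns [22])** Any $M$ polynomials of degree at most $D$ in $k$ variables have at most $\binom{MD+k}{k}$ zero patterns.

**Fact 4: (Nets [23])** Let a family of sets have at most $\Pi$ traces on any $2s$ points. The probability that $s$ independent draws miss some member of mass greater than $\eta$ is at most $2\Pi\,2^{-\eta s/2}$.

### C. Related works

*1) Completion with subspace information:* The two-component model was introduced for matrices by Chiang et al. [3]. Ledent et al. gave distribution-free bounds [4] and low-noise bounds [5]. Yang and Ma [6] treat noise together with inexact subspaces. For tensors, Yu and Xi [7] reach nearly linear sample size from weak side information, and Li and Ng [8] analyze a Riemannian method. These works provide efficient algorithms, and most allow noise. Their sample sizes contain unspecified constants or logarithms.

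*2) Generic completability:* Király et al. [9] described matrix completion by algebraic matroids, and Ashraphijuo et al. [10] studied Tucker rank. Thresholds of order $I\log I$ are known at fixed CP rank [11] and fixed matrix rank [12]. Related results on the rigidity of random graphs appear in [13], [14], [15]. None of these involves subspace information. To our knowledge, no earlier result gives the learning curve for given subspaces to first order.

*3) Borrowed ideas:* Revealing a few random variables to decouple the rest is the pinning method [16], used for ranks of random matrices in [17]. We combine it with Lindeberg's replacement method. Reading a recovery probability as the increment of an expected rank is the area theorem of coding theory [18], and appears in rigidity in [13]. Our passage from finitely many completions to one adapts the stress argument of Connelly [19] and the tangency criterion of Chiantini and Ottaviani [20]; see also [11]. Appendix B uses sample compression [27].

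## III. Proposed formula

### A. Model development

Fix matrices $\mathbf A_d\in\mathbb R^{I_d\times K_d}$ of full column rank $K_d\ge R_{\mathcal G}$, and put $R=R_{\mathcal G}+R_{\mathcal Y}\ge1$. The rank-constrained model of [1] is the set $\mathbb M$ of tensors

$$\phi(\theta)=[\![\mathcal B;\mathbf A_1\mathbf P_1,\dots,\mathbf A_D\mathbf P_D]\!]+[\![\mathcal H;\mathbf U_1,\dots,\mathbf U_D]\!].\tag{2}$$

The parameter $\theta$ collects $\mathbf P_d\in\mathbb R^{K_d\times R_{\mathcal G}}$, $\mathbf U_d\in\mathbb R^{I_d\times R_{\mathcal Y}}$, and cubical cores $\mathcal B,\mathcal H$ of sides $R_{\mathcal G},R_{\mathcal Y}$. The subspaces are *fully shared* if $R_{\mathcal Y}=0$.

Let $\mathbb K$ be the field generated by the entries of the $\mathbf A_d$. The true tensor is $\mathcal T=\phi(\theta)$, with $\theta$ generic over $\mathbb K$. No genericity is asked of the $\mathbf A_d$.

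We observe $\mathcal T$ on $\mathbb O_n$, and write $\mathbb M_n$ for the members of $\mathbb M$ that agree with it there. An estimator is any measurable function of the sampled positions and values. Put

$$\mathrm{Risk}(\mathcal X)=\pi\{e:\mathcal X(e)\ne\mathcal T(e)\}.$$

If a loss is bounded by $B$ and vanishes on correct predictions, its expected risk in the sense of [1] is at most $B\cdot\mathrm{Risk}(\mathcal X)$.

**Definition 2: (Cost of a box)** Let $\rho_d(J)=R_{\mathcal G}\operatorname{rank}\mathbf A_d[J]+R_{\mathcal Y}|J|$. Put $m(\emptyset)=0$, and for a nonempty box put

$$m(\mathbb J)=R_{\mathcal G}^D+R_{\mathcal Y}^D+\sum_{d=1}^D\rho_d(J_d).$$

We write $m=m(\mathbb I)$. The formula and its empirical version are

$$\psi(t)=\min_{\mathbb J}\big\{m(\mathbb J)+t\,(1-\pi(\mathbb J))\big\},\tag{3}$$

$$\nu_n=\min_{\mathbb J}\big\{m(\mathbb J)+\#\{j\le n:e_j\notin\mathbb J\}\big\}.\tag{4}$$

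Two numbers describe the sampling. Choose distributions $\mu_d$ on $[I_d]$ and a number $\Lambda$ such that $\pi\le\Lambda\,\mu_1\otimes\cdots\otimes\mu_D$. Then put

$$\gamma=\max_d\ \max\big\{\mu_d(J):\ \operatorname{rank}\mathbf A_d[J]<R_{\mathcal G}\ \text{ or }\ |J|<R\big\}.\tag{5}$$

For a product distribution we take its marginals, so that $\Lambda=1$. For uniform sampling and full spark matrices, $\gamma<R/\min_dI_d$.

### B. Number of independent observations

For $S\subseteq\mathbb I$, let $r(S)$ be the rank of the gradients of the entries $\phi(\cdot)(e)$, $e\in S$, at $\theta$. Define the closure

$$\operatorname{cl}(S)=\{e:r(S\cup\{e\})=r(S)\}.$$

Neither depends on the choice of the generic $\theta$. Given the entries in $S$, an entry in $\operatorname{cl}(S)$ has finitely many possible values, and any other entry has a continuum of them (Appendix C).

**Theorem 1:** For all ranks, all $\mathbf A_d$ and all $n\ge1$, we have $r(\mathbb O_n)\le\nu_n$ and

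$$\mathbb E\,[\nu_n-r(\mathbb O_n)]\le\Delta_n:=2DR\sqrt{\Lambda n}+D^2\Lambda\gamma n.\tag{6}$$

*Proof:* See Appendix A.

Thus, if $\Lambda\gamma\to0$ and $\Lambda R^2=o(n)$, overfull boxes account for all but $o(n)$ of the redundancy in the sample.

**Corollary 1:** For $1\le s\le n$, the number $h(n)=1-\mathbb E\,\pi(\operatorname{cl}(\mathbb O_n))$ satisfies

$$\frac{\mathbb E\nu_{n+s}-\mathbb E\nu_n-\Delta_{n+s}}{s}\le h(n)\le\frac{\mathbb E\nu_n-\mathbb E\nu_{n-s}+\Delta_{n+s}}{s}.$$

*Proof:* We have $h(n)=\mathbb E\,r(\mathbb O_{n+1})-\mathbb E\,r(\mathbb O_n)$, and $h$ is nonincreasing. Compare $h(n)$ with its averages over the next and the previous $s$ steps, and apply Theorem 1. ∎

### C. Computational complexity analysis

View $(J_1,\dots,J_D)$ as a subset of the disjoint union of the $[I_d]$. Each $\rho_d$ is submodular, and $\pi(J_1\times\cdots\times J_D)$ is supermodular. Hence

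$$\sigma=\min_{J_1,\dots,J_D}\Big\{\sum_d\rho_d(J_d)-t\,\pi(J_1\times\cdots\times J_D)\Big\}$$

can be found with polynomially many evaluations of the objective [24], and $\psi(t)=t+\min\{0,R_{\mathcal G}^D+R_{\mathcal Y}^D+\sigma\}$. The same method computes $\nu_n$. This concerns the formula only. We give no efficient method for finding a member of $\mathbb M_n$.

### D. Effect of subspace information on sample complexity

We need one more size parameter.

- If $R_{\mathcal Y}\ge1$, put $R_0=R_{\mathcal Y}$ and $\kappa(\mathbb J)=\sum_d|J_d|$.
- If $R_{\mathcal Y}=0$, put $R_0=R_{\mathcal G}$ and $\kappa(\mathbb J)=\sum_d\operatorname{rank}\mathbf A_d[J_d]$.

In both cases $R_0\kappa(\mathbb J)\le m(\mathbb J)$ for nonempty boxes. With $\kappa=\kappa(\mathbb I)$ and $k=\min\{\kappa,\lceil t/R_0\rceil\}$, define

$$\delta(t)=\Lambda\gamma+R\sqrt{\frac{\Lambda}{t}}+\sqrt{\frac kt\log\frac{3t}{k}}.\tag{7}$$

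So $\delta(t)\to0$ if $\Lambda\gamma\to0$, $\Lambda R^2=o(t)$, and either $R_0\to\infty$ or $\kappa=o(t)$.

The first lemma passes from (4) to (3). The second removes the finite ambiguity inside the closure.

**Lemma 1:** For every integer $t\ge1$, we have $\psi(t)-C_D\delta(t)\,t\le\mathbb E\,r(\mathbb O_t)\le\psi(t)$.

*Proof:* See Appendix B.

**Lemma 2:** Let $\mathbb J$ be a nonempty box, $S\subseteq\mathbb J$, and $k'\ge\max\{1,\kappa(\mathbb J)\}$. Draw $s$ positions independently from $\pi$. Then

$$\mathbb E\max_{\mathcal X}\ \pi\{e\in\mathbb J\cap\operatorname{cl}(S):\mathcal X(e)\ne\mathcal T(e)\}\le C_D\frac{k'}{s}\log\Big(2+\frac{s}{k'}\Big),$$

where $\mathcal X$ ranges over the members of $\mathbb M$ that agree with $\mathcal T$ on $S$ and on the new draws.

*Proof:* See Appendix C.

We can now state the main result.

**Theorem 2:** Let $1\le s\le t$ be integers and let $\mathbb J$ be any minimizer in (3). Put $\ell(t)=1-\pi(\mathbb J)$ and $\eta=C_D\,\delta(t)\,t/s$.

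1) If $n\ge t+2s$, then for every generic $\theta$,

$$\mathbb E\max_{\mathcal X\in\mathbb M_n}\pi\{e\in\mathbb J:\mathcal X(e)\ne\mathcal T(e)\}\le\eta.$$

In particular, $\mathbb E\max_{\mathcal X\in\mathbb M_n}\mathrm{Risk}(\mathcal X)\le\ell(t)+\eta$.

2) If $0\le n\le t-s$, then $\mathbb E\,\pi(\operatorname{cl}(\mathbb O_n\cup\mathbb J)\setminus\mathbb J)\le\eta$. Every estimator $\hat{\mathcal X}$, even one that is also given all entries in $\mathbb J$, satisfies

$$\mathbb E\,\pi\{e\notin\mathbb J:\hat{\mathcal X}(e)=\mathcal T(e)\}\le\eta$$

for almost every $\theta$. In particular, $\mathbb E\,\mathrm{Risk}(\hat{\mathcal X})\ge\ell(t)-\eta$.

*Proof:* See Appendix D.

Suppose that $\delta(t)\to0$, fix $\varepsilon\in(0,1)$, and take $s=\lfloor\varepsilon t/2\rfloor$. Then $(1+\varepsilon)t$ samples give risk at most $\ell(t)+o(1)$, while $(1-\varepsilon)t$ samples leave risk at least $\ell(t)-o(1)$. The learning curve is therefore $\ell$, the slope of the concave piecewise linear function $\psi$.

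The subspaces enter only through the ranks of their sets of rows. Rescaling the rows changes the coherence, but leaves the curve unchanged.

With no condition on $\Lambda$, $\gamma$ or the ranks, we still have a distribution-free counterpart of (1).

**Proposition 1:** For all $\mathbf A_d$, all $\pi$, generic $\theta$ and $n\ge2$,

$$\mathbb E\max_{\mathcal X\in\mathbb M_n}\mathrm{Risk}(\mathcal X)\le\frac{2m+C_D\,\kappa\log n}{n}.$$

*Proof:* The numbers $h(j)$ are nonincreasing and sum to at most $m$, so $h(\lfloor n/2\rfloor)\le2m/n$. Apply Lemma 2 with $\mathbb J=\mathbb I$ to the remaining draws. ∎

Up to constants and logarithms, this proposition also follows by pseudo-dimension counting as in [26]. Theorem 2 does not.

## IV. Results on particular subspaces

This section evaluates the formula analytically; no numerical experiments are reported. Limits are taken along a sequence of problems with $\varepsilon\in(0,1)$ fixed.

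### A. Exact recovery with fully shared subspace information

**Corollary 2:** Let $R_{\mathcal Y}=0$ and let $\pi$ be a product distribution. Suppose that every nonzero vector in $\operatorname{col}(\mathbf A_d)$ has support of $\mu_d$-mass at least a fixed $c>0$, for each $d$. Suppose also that $R\to\infty$, $\gamma\to0$ and $R^2=o(m)$. Put

$$t^*=\max_{\mathbb J:\ m(\mathbb J)<m}\ \frac{m-m(\mathbb J)}{1-\pi(\mathbb J)}.$$

With probability $1-o(1)$, we have $\mathbb M_n=\{\mathcal T\}$ if $n\ge(1+\varepsilon)t^*$, and $\mathbb M_n$ is infinite if $n\le(1-\varepsilon)t^*$.

*Proof:* A box with $m(\mathbb J)<m$ is empty, or some nonzero vector of some $\operatorname{col}(\mathbf A_d)$ vanishes on $J_d$. Hence $1-\pi(\mathbb J)\ge c$ for such a box. It follows that $m\le t^*\le m/c$, and that $\delta(t)\to0$ for $t\sim t^*$.

For $t=\lceil t^*\rceil$, the full box is a minimizer. By induction on $D$, a nonzero tensor in $\bigotimes_d\operatorname{col}(\mathbf A_d)$ has support of mass at least $c^D$. Theorem 2 and Markov's inequality give the first claim.

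For $t=\lceil t^*\rceil-1$, every minimizer has $m(\mathbb J)<m$, and so $\ell(t)\ge c$. By part 2 of Theorem 2, some position lies outside $\operatorname{cl}(\mathbb O_n)$ with probability $1-o(1)$. ∎

### B. Balanced subspace information

**Corollary 3:** Let $\pi$ be a product distribution such that

$$\rho_d(J)\ge\mu_d(J)\,\rho_d([I_d])\quad\text{for all }d\text{ and }J,\tag{8}$$

and let $\delta(m)\to0$. With $(1+\varepsilon)m$ samples, the expected largest risk in $\mathbb M_n$ is $o(1)$. With $(1-\varepsilon)m$ samples, every estimator has expected risk $1-o(1)$ for almost every $\theta$. Both hypotheses hold in each of the following cases.

- Case 1: $R_{\mathcal Y}=0$, $R\to\infty$ and $R=o(\min_dK_d)$. The $\mathbf A_d$ are arbitrary, and $\mu_d(i)$ is the leverage score of row $i$ divided by $K_d$.
- Case 2: sampling is uniform, the $\mathbf A_d$ have full spark, $R=o(\min_dI_d)$, $R^2=o(m)$ and $\kappa=o(m)$.

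*Proof:* By (8), $m(\mathbb J)\ge\pi(\mathbb J)\,m$ for every box. So both the empty box and the full box are minimizers at $t=m$, and Theorem 2 applies to each.

In Case 1, we may take the columns of $\mathbf A_d$ orthonormal. Then $K_d\,\mu_d(J)=\|\mathbf A_d[J]\|_{\mathrm F}^2\le\operatorname{rank}\mathbf A_d[J]$. This gives (8) and $\gamma\le R/\min_dK_d$. Also $m\ge R\sum_dK_d$, so $\delta(m)\to0$.

In Case 2, $\operatorname{rank}\mathbf A_d[J]=\min\{|J|,K_d\}\ge K_d|J|/I_d$ and $\gamma<R/\min_dI_d$. ∎

Leverage score sampling was used for matrix completion in [25]. Case 2 covers partially shared subspaces. There, replacing identity matrices by the trained $\mathbf A_d$ lowers $m$ by exactly $R_{\mathcal G}\sum_d(I_d-K_d)$.

### C. Unbalanced subspace information

Let $D=2$, $R_{\mathcal Y}=0$, $I_1=I_2=I$ and $1\ll R\ll K\le I/4$, with uniform sampling. Let $\mathbf A_1=\mathbf A_2$ be block diagonal with two full spark blocks. Each block has $I/2$ rows, and they have $K/8$ and $7K/8$ columns.

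A set containing fractions $u,u'$ of the two halves has rank at least $K(u+7u')/8$, with equality when $u,u'\in\{0,1\}$. The resulting lower bound on the objective in (3) is affine in each fraction. So it suffices to compare unions of halves:

$$\psi(t)=\min\Big\{t,\ \ R^2+\tfrac14RK+\tfrac34t,\ \ R^2+\tfrac98RK+\tfrac12t,\ \ R^2+2RK\Big\}.$$

To first order, the risk is $1$ below $RK$ samples and $3/4$ between $RK$ and $\frac73RK$. Beyond $\frac73RK$, recovery is exact by Corollary 2.

A full spark matrix of the same size gives a single jump at $2RK$. The block structure thus halves the cost of a quarter of the entries and raises the cost of the rest. A bound in terms of $K$ alone cannot distinguish the two cases.

### D. Discussions

*1) On the hypotheses:* The first term of (7) cannot be dropped. Let $D\ge3$, $R_{\mathcal Y}=0$ and $R=K\to\infty$, with uniform sampling, and let each $\mathbf A_d$ indicate $K$ equal clusters. Then (8) holds and the other terms of $\delta(m)$ vanish. But $\mathbb M$ consists of all tensors that are constant on $K^D$ blocks, so the best risk is $(1-K^{-D})^n$, which has no jump.

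The last term cannot be dropped either. Let $R_{\mathcal G}=0$, $R_{\mathcal Y}=1$ and $I_d=I$, with $cI$ uniform samples. About a fraction $\exp(-c)$ of the slices are unobserved, however large the constant $c$ is.

*2) On the scope:* Unlike (1), our results allow no noise and do not cover the trace norm relaxation. The lower bounds concern exact prediction of entries. When $R_0$ is bounded and $n=O(\kappa)$, Theorem 1 and Corollary 1 still apply, but we do not prove that the finite ambiguity disappears after only $o(n)$ further samples.

## V. Conclusions

We studied noise-free completion of generic tensors with trained subspaces. When the error term (7) vanishes, one submodular minimization gives both the recoverable entries and the risk at each sample size, with matching upper and lower bounds. The property of a subspace that matters is how rank is distributed over its rows relative to the sampling distribution. Unique recovery at the sharp sample size for bounded ranks, stability under noise, and efficient recovery are not settled here.

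## Appendix A: Proof of Theorem 1

*Step 1: two properties of $\theta$.* Let $\mathbf f_{d,i}\in\mathbb R^R$ be row $i$ of $[\mathbf A_d\mathbf P_d\ \ \mathbf U_d]$. Let $\Phi$ be the $D$-linear form whose coefficient tensor is block diagonal with blocks $\mathcal B$ and $\mathcal H$. For each $d$,

$$\mathcal T(e)=\Phi(\mathbf f_{1,i_1},\dots,\mathbf f_{D,i_D})=\langle\mathbf f_{d,i_d},\mathbf g_d(e)\rangle,$$

where $\mathbf g_d(e)\in\mathbb R^R$ does not depend on $i_d$. For every nonzero $\mathbf z\in\mathbb R^R$ and every $d$:

- (P1) Putting $\mathbf z$ in slot $d$ of $\Phi$ gives a nonzero form in the other slots.
- (P2) $\mu_d\{i:\langle\mathbf z,\mathbf f_{d,i}\rangle=0\}\le\gamma$.

Property (P1) holds because all unfoldings of a generic cubical core have full row rank.

For (P2), suppose that $\operatorname{rank}\mathbf A_d[J]\ge R_{\mathcal G}$ and $|J|\ge R$. Choose $R_{\mathcal G}$ independent rows of $\mathbf A_d[J]$ and $R_{\mathcal Y}$ further indices in $J$. The corresponding minor of $[\mathbf A_d\mathbf P_d\ \ \mathbf U_d]$ is a nonzero polynomial in $\theta$. Indeed, choose $\mathbf P_d$ to make the first block invertible, and let $\mathbf U_d$ be zero on the first group of rows and the identity on the second. So the $\mathbf f_{d,i}$, $i\in J$, span $\mathbb R^R$, and (P2) follows from (5).

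By induction on $q$, (P2) has the following consequence. A nonzero $q$-linear form, evaluated at independent rows drawn from $q$ of the $\mu_d$, vanishes with probability at most $q\gamma$.

*Step 2: the upper bound.* A dot denotes the differential at $\theta$, so a dotted scalar is a linear form on the parameter space. Let $W_0$ be the span of the entries of $\dot{\mathcal B}$ and $\dot{\mathcal H}$. Let $W_{d,i}$ be the span of the $R$ entries of $\dot{\mathbf f}_{d,i}$, and put $W_e=W_0+\sum_dW_{d,i_d}$. Then

$$\dim\sum_{i\in J}W_{d,i}=\rho_d(J),\qquad\dim\sum_{e\in\mathbb J}W_e=m(\mathbb J).$$

The gradient of entry $e$ is $v_e=v_{e,0}+\sum_{d=1}^Dv_{e,d}\in W_e$, where

$$v_{e,0}=\dot\Phi(\mathbf f_{1,i_1},\dots,\mathbf f_{D,i_D}),\qquad v_{e,d}=\langle\dot{\mathbf f}_{d,i_d},\mathbf g_d(e)\rangle.$$

Hence $r(\mathbb J)\le m(\mathbb J)$ for every box, and $r(\mathbb O_n)\le\nu_n$.

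*Step 3: pinning.* For each $d$, draw indices $i_{d,1},i_{d,2},\dots$ independently from $\mu_d$. Put $Q_a=\sum_d\sum_{b\le a}W_{d,i_{d,b}}$, so that $\dim Q_a\le DRa$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$.

Fix a space $V$ of linear forms and put $V_a=V+Q_a$. We claim that, for an independent $e\sim\pi$,

$$\Pr[v_e\in V_\tau,\ W_e\not\subseteq V_\tau]\le\Lambda\Big(\frac{DR}{T}+D^2\gamma\Big).\tag{9}$$

It suffices to prove this for $e\sim\mu_1\otimes\cdots\otimes\mu_D$ without the factor $\Lambda$.

Fix $d\ge1$ and condition on the indices of $e$ other than $i_d$. Let $N$ be the span of the entries of $\dot{\mathbf g}_d(e)$. It has dimension at most $R$ and does not depend on $i_d$. By the product rule,

$$v_e-v_{e,d}=\langle\mathbf f_{d,i_d},\dot{\mathbf g}_d(e)\rangle\in N.$$

If $v_e\in V_a$ and $v_{e,d}\notin V_a$, then this form lies in $V_a+W_{d,i_d}$ but not in $V_a$. Adding $W_{d,i_d}$ to $V_a$ therefore enlarges its intersection with $N$. Given $V_a$, the index $i_d$ has the same law as $i_{d,a+1}$. So

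$$\Pr[v_e\in V_a,\ v_{e,d}\notin V_a]\le\mathbb E\,[\dim(N\cap V_{a+1})-\dim(N\cap V_a)].$$

The right sides sum over $a$ to at most $R$. Thus, outside an event of probability $DR/T$, the relation $v_e\in V_\tau$ forces $v_{e,d}\in V_\tau$ for $d=1,\dots,D$, and hence also for $d=0$.

Next condition on $V_\tau$ and $i_d$, and suppose that $W_{d,i_d}\not\subseteq V_\tau$. The set $\{\mathbf g:\langle\dot{\mathbf f}_{d,i_d},\mathbf g\rangle\in V_\tau\}$ is a proper subspace of $\mathbb R^R$, so it is orthogonal to some $\mathbf z\ne0$. By (P1), $\langle\mathbf z,\mathbf g_d(e)\rangle$ is a nonzero form in the other $D-1$ rows. Hence $v_{e,d}\in V_\tau$ has conditional probability at most $(D-1)\gamma$.

Finally, suppose that $W_0\not\subseteq V_\tau$. Then all forms in $W_0\cap V_\tau$ vanish on some nonzero pair of cores, chosen from $V_\tau$ alone. If $v_{e,0}\in V_\tau$, the $D$-linear form of this pair vanishes at the rows of $e$. This has probability at most $D\gamma$. Adding the three bounds proves (9).

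*Step 4: replacement.* Given the sample, let $w_j$ be independent standard Gaussian vectors in $W_{e_j}$. Almost surely they attain the maximum in Fact 2, since a maximal minor is a nonzero polynomial. For $X\subseteq[n]$, the dimension of $\sum_{j\in X}W_{e_j}$ is the cost of the smallest box containing these positions. So the $w_j$ span a space of dimension at least $\nu_n$.

Define

$$Y_j=Q_\tau+\operatorname{span}(v_{e_1},\dots,v_{e_j},w_{j+1},\dots,w_n).$$

Then $\dim Y_0\ge\nu_n$ and $\dim Y_n\le r(\mathbb O_n)+DR(T-1)$.

Let $V$ be the span of the $v_{e_l}$ with $l<j$ and the $w_l$ with $l>j$. It is independent of $e_j$, $\tau$ and the pinned indices. Passing from $Y_{j-1}$ to $Y_j$ lowers the dimension by at most one, and only if $v_{e_j}\in V+Q_\tau$ while $W_{e_j}\not\subseteq V+Q_\tau$. By (9),

$$\mathbb E\,[\nu_n-r(\mathbb O_n)]\le DR(T-1)+n\Lambda\Big(\frac{DR}{T}+D^2\gamma\Big).$$

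Taking $T=\lceil\sqrt{\Lambda n}\rceil$ gives (6). ∎

## Appendix B: Proof of Lemma 1

Evaluating (4) at a minimizer of (3) gives $\mathbb E\,r(\mathbb O_t)\le\mathbb E\nu_t\le\psi(t)$. By Theorem 1, it remains to bound $\mathbb E\nu_t$ from below.

For $Z\subseteq[t]$, let $\mathbb J^Z$ be the box whose $d$th side consists of the $d$th indices of the $e_j$, $j\in Z$. If $R_{\mathcal Y}=0$, enlarge each side to all rows of $\mathbf A_d$ in the span of its rows. Put

$$\xi_Z=\sum_{j\in[t]\setminus Z}\big(\mathbf 1[e_j\in\mathbb J^Z]-\pi(\mathbb J^Z)\big).$$

Let $\mathbb J$ attain $\nu_t$. If it is empty, then $\nu_t=t\ge\psi(t)$. Otherwise $m(\mathbb J)\le t$, so $\kappa(\mathbb J)\le k$.

In each mode, select samples in $\mathbb J$ that represent every index used by the samples in $\mathbb J$. If $R_{\mathcal Y}=0$, select only a basis of the corresponding rows. This gives a set $Z$ with $|Z|\le k$. The box $\mathbb J^Z$ contains all samples in $\mathbb J$, and $m(\mathbb J^Z)\le m(\mathbb J)$. Therefore

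$$\nu_t\ge m(\mathbb J^Z)+t-\big(k+t\,\pi(\mathbb J^Z)+\xi_Z\big)\ge\psi(t)-k-\xi_Z.$$

For fixed $Z$, the samples outside $Z$ are independent of $\mathbb J^Z$. By Hoeffding's lemma, $\xi_Z$ is sub-Gaussian with variance proxy $t/4$. There are at most $(3t/k)^k$ sets with $|Z|\le k$, so

$$\mathbb E\max_Z\max\{\xi_Z,0\}\le C\sqrt{tk\log(3t/k)}$$

for an absolute constant $C$. Since $k\le\sqrt{tk}$, the lemma follows. ∎

## Appendix C: Closure and proof of Lemma 2

*Entries outside the closure.* Let $e\notin\operatorname{cl}(S)$. Near a generic point, choose smooth coordinates whose first $r(S)$ members are entries in $S$ with independent gradients, and whose next member is entry $e$. The Jacobian ranks are locally constant, so all entries in $S$ depend only on the first $r(S)$ coordinates.

Entry $e$ can thus be varied over an interval while the entries in $S$ stay fixed. By Fubini's theorem, any measurable function of the entries in $S$ equals entry $e$ only on a null set of parameters.

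*Entries inside the closure.* Let $e\in\operatorname{cl}(S)\setminus S$. By Fact 1, $\mathcal T(e)$ is algebraic over the field generated by $\mathbb K$ and the entries in $S$. Clear denominators in its minimal polynomial. This gives a polynomial $p_e$ over $\mathbb K$ in the entries indexed by $S\cup\{e\}$, with $p_e(\mathcal T)=0$.

Put $\omega_e=\nabla p_e(\mathcal T)$. The minimal polynomial is separable, so $\omega_e(e)\ne0$. Since $\theta$ is generic, $p_e\circ\phi$ vanishes identically. In particular, the entries in $S$ leave finitely many values for entry $e$.

For any parameter $\theta'$, put

$$L_1(\theta')=\bigotimes_d\operatorname{col}(\mathbf A_d\mathbf P_d'),\qquad L_2(\theta')=\bigotimes_d\operatorname{col}(\mathbf U_d').$$

Differentiating $p_e\circ\phi=0$ with respect to the cores gives

$$\nabla p_e(\phi(\theta'))\perp L_1(\theta')+L_2(\theta').\tag{10}$$

The space on the right contains $\phi(\theta')$. Taking $\theta'=\theta$ shows that $\langle\omega_e,\mathcal T\rangle=0$.

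*Proof of Lemma 2.* Let $\mathbb C=(\mathbb J\cap\operatorname{cl}(S))\setminus S$. For $e\in\mathbb C$, the tensor $\omega_e$ is supported in $\mathbb J$.

Consider rank-one tensors $w=\mathbf w_1\otimes\cdots\otimes\mathbf w_D$, with $\mathbf w_d\in\operatorname{col}(\mathbf A_d)$ if $R_{\mathcal Y}=0$ and $\mathbf w_d$ arbitrary otherwise. Put

$$F_w=\{e\in\mathbb C:\langle\omega_e,w\rangle\ne0\}.$$

Each $\langle\omega_e,w\rangle$ is a polynomial of degree at most $D$ in the same $\kappa(\mathbb J)\le k'$ variables. By Fact 3, the sets $F_w$ have at most $(3+6sD/k')^{k'}$ traces on $2s$ points.

Let $\eta^*$ be the largest mass of a set $F_w$ missed by the new draws. Integrating the tail bound of Fact 4 gives

$$\mathbb E\,\eta^*\le C_D\frac{k'}{s}\log\Big(2+\frac{s}{k'}\Big).$$

Now let $\mathcal X=\phi(\theta')$ agree with $\mathcal T$ on $S$ and on the new draws. If a new draw $e$ lies in $\mathbb C$, then $\nabla p_e(\mathcal X)=\omega_e$, because $p_e$ involves only $S\cup\{e\}$. By (10), the draws miss $F_w$ for every rank-one $w$ in $L_1(\theta')$ or $L_2(\theta')$.

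Let $L$ be either of these spaces. If $\omega_e\not\perp L$, then $\langle\omega_e,w\rangle$ is a nonzero polynomial in the factors of $w\in L$. We can choose one $w$ that avoids the zeros of all these finitely many polynomials. Then $F_w=\{e\in\mathbb C:\omega_e\not\perp L\}$, so this set has mass at most $\eta^*$.

Outside a set of mass $2\eta^*$, every $e\in\mathbb C$ therefore satisfies $\langle\omega_e,\mathcal X\rangle=0$. Since $\mathcal X-\mathcal T$ vanishes on $S$,

$$0=\langle\omega_e,\mathcal X-\mathcal T\rangle=\omega_e(e)\,\big(\mathcal X(e)-\mathcal T(e)\big),$$

and so $\mathcal X(e)=\mathcal T(e)$. ∎

## Appendix D: Proof of Theorem 2

Write $\Delta=C_D\delta(t)\,t$. By Lemma 1 and the choice of $\mathbb J$,

$$\mathbb E\,r(\mathbb O_t)\ge m(\mathbb J)+t\,\ell(t)-\Delta.\tag{11}$$

*Part 1.* We may assume that $\mathbb J$ is nonempty. Each sample outside $\mathbb J$ adds at most one to the rank. So (11) gives

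$$\mathbb E\,r(\mathbb O_t\cap\mathbb J)\ge m(\mathbb J)-\Delta,$$

while $r(\mathbb J)\le m(\mathbb J)$. The numbers

$$a_j=\mathbb E\,\pi\big(\mathbb J\setminus\operatorname{cl}(\mathbb O_j\cap\mathbb J)\big)=\mathbb E\,r(\mathbb O_{j+1}\cap\mathbb J)-\mathbb E\,r(\mathbb O_j\cap\mathbb J)$$

are nonincreasing, and $\sum_{j\ge t}a_j\le\Delta$. Hence $a_{t+s}\le\Delta/s$.

Since $m(\mathbb J)\le\psi(t)\le t$, we have $\kappa(\mathbb J)\le k$. Condition on $\mathbb O_{t+s}$, and apply Lemma 2 to $S=\mathbb O_{t+s}\cap\mathbb J$ and the next $s$ draws. The expected largest mass of errors in $\mathbb J$ is at most

$$\frac{\Delta}{s}+C_D\,\frac ts\cdot\frac kt\log\frac{3t}{k}.$$

The quantity $(k/t)\log(3t/k)$ is bounded by an absolute constant, so it is at most a constant times its square root. The total is therefore at most $C_D\delta(t)\,t/s$. Further samples only shrink $\mathbb M_n$.

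*Part 2.* The numbers $b_j=\mathbb E\,\pi(\operatorname{cl}(\mathbb O_j\cup\mathbb J)\setminus\mathbb J)$ are nondecreasing. Adding the samples to $\mathbb J$ one at a time gives

$$\mathbb E\,r(\mathbb O_t\cup\mathbb J)=r(\mathbb J)+\sum_{j=0}^{t-1}\big(\ell(t)-b_j\big).$$

The left side is at least $\mathbb E\,r(\mathbb O_t)$, and $r(\mathbb J)\le m(\mathbb J)$. So (11) gives $\sum_{j<t}b_j\le\Delta$. Hence $b_n\le b_{t-s}\le\Delta/s$.

Finally, fix an estimator. There are finitely many sequences of $n$ positions. By Appendix C, for almost every $\theta$ and for each such sequence, the estimator is wrong at every position outside $\operatorname{cl}(\mathbb O_n\cup\mathbb J)$. The expected mass of its correct predictions outside $\mathbb J$ is thus at most $b_n$. ∎
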